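# Rigidity of Mappings of Type (P) under Change of the Duality Mapping in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Taiwo, Jolaoso and Mewomo (J Sci Comput 86:12, 2021) defined mappings of type (P) by means of the generalized duality mapping $J_p$. We determine how this class depends on $p$, for mappings defined on the whole of a smooth and strictly convex Banach space. Such a mapping is of type (P) for every $p>1$ if and only if it is induced by a firmly nonexpansive real function, either of a linear functional or of the distance to a proximinal convex set. More generally, we give conditions on a family of gauges which force this form, or which force every point to move straight towards its nearest fixed point whenever fixed points exist. Two mutually singular gauges suffice for the latter property. If the space is also reflexive and of dimension at least two, our conditions are necessary and sufficient. In that case the possible sets of exponents of a mapping are exactly the closed subintervals of $(1,\infty)$. We apply the results to Picard iteration, split common fixed point problems and maximal monotone operators.

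**Keywords** Firmly nonexpansive-like mapping · Duality mapping · Gauge function · Metric projection · Split common fixed point problem · Banach space

**Mathematics Subject Classification** 47H09 · 47H05 · 47H10 · 47J25 · 46B20

## 1 Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$. We write $I$ for the identity and $F(U)$ for the fixed point set of a mapping $U:E\to E$. Following Aoyama, Kohsaka and Takahashi [3], $U$ is *firmly nonexpansive-like*, or of *type (P)*, if

$$\langle J(x-Ux)-J(y-Uy),Ux-Uy\rangle\ge0,\quad\forall x,y\in E.\tag{1.1}$$

In a Hilbert space these are the firmly nonexpansive mappings. In general, the class contains the metric projections and the metric resolvents of maximal monotone operators (see [2,3]).

Such mappings occur in the Split Common Fixed Point Problem (SCFPP) of Censor and Segal [8]. Given mappings $T,U$ and a bounded linear operator $A$, one seeks $x\in F(T)$ with $Ax\in F(U)$. In 2021, Taiwo, Jolaoso and Mewomo [14] treated this problem in $p$-uniformly convex and uniformly smooth spaces. For this purpose they replaced (1.1) by

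$$\langle J_p(x-Ux)-J_p(y-Uy),Ux-Uy\rangle\ge0,\quad\forall x,y\in E,\tag{1.2}$$

where $J_pv=\|v\|^{p-2}Jv$, and they kept the name type (P).

The space does not determine $p$. A Hilbert space is $p$-uniformly convex for every $p\ge2$, and (1.2) makes sense for every $p>1$ in any smooth space. Moreover, the two examples that follow the definition in [14], metric projections and $\frac12I$, satisfy (1.2) for all $p$ at once. So does every mapping $U$ in the numerical experiments of that paper. This suggests the following question.

*How does (1.2) depend on $p$, and which mappings satisfy it for every $p$?*

Duality mappings with general gauges have been used by several authors. Bačák and Kohlenbach [4] studied proximal mappings defined by a Young function, and Adhikari [1] studied resolvents for an arbitrary gauge. Bauschke, Wang and Yao [6] characterized the resolvents associated with a general kernel. These works attach a mapping to each gauge or kernel. We instead ask one mapping to satisfy the inequalities of several gauges, and we know of no earlier classification of such mappings.

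We prove the following for mappings $U:E\to E$, where $E$ is smooth and strictly convex.

1. Inequality (1.2) holds for all $p>1$ if and only if
$$Ux=x-\psi(\langle Je,x\rangle)e\qquad\text{or}\qquad Ux=x-\psi(d_C(x))\frac{x-P_Cx}{d_C(x)}.$$
Here $e$ is a unit vector, $C$ is a proximinal convex set on which $U=I$, and $\psi$ is nondecreasing and $1$-Lipschitz, with $\psi(0)=0$ in the second case (Corollary 3.6).
2. The same conclusion holds for any family of gauges satisfying two explicit conditions. The first condition alone forces $Ux$ to lie between $x$ and its nearest fixed point whenever $F(U)\ne\emptyset$ (Theorem 3.5).
3. If $E$ is also reflexive and $\dim E\ge2$, these conditions are necessary (Theorem 3.10). Moreover, every closed subinterval of $(1,\infty)$ is the exact set of exponents of some mapping (Theorem 3.11).

In Hilbert spaces, the mappings in item 1 are familiar as the proximity operators of functions of a linear form or of a distance [5, Chapter 24]. The new point is that there are no others. Our use of rays in Lemma 3.3 is in the spirit of the work of Caffarelli and Crandall [7] on almost global solutions of eikonal equations, although here no potential is given in advance. For different conditions under which a maximal monotone operator is automatically a subdifferential, see Martínez-Legaz [11].

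Section 2 collects definitions and basic facts, and Sect. 3 contains the main results. Applications are given in Sect. 4 and examples in Sect. 5. Section 6 concludes the paper.

## 2 Preliminaries

Throughout, $E\neq\{0\}$ is a smooth and strictly convex real Banach space. Reflexivity is assumed only where stated.

For $v\ne0$, let $j(v)$ be the unique functional of norm one with $\langle j(v),v\rangle=\|v\|$, and put $j(0)=0$. By strict convexity, unit vectors $e,e'$ satisfy

$$\langle j(e),e'\rangle\le1,\quad\text{with equality only if }e=e'.\tag{2.1}$$

For real numbers $\alpha,\alpha',s,s'$, direct expansion gives

$$\begin{aligned}\langle\alpha j(e)-\alpha'j(e'),se-s'e'\rangle={}&(\alpha-\alpha')(s-s')+\alpha s'\big(1-\langle j(e),e'\rangle\big)\\&+\alpha's\big(1-\langle j(e'),e\rangle\big).\end{aligned}\tag{2.2}$$

A *gauge* is an increasing homeomorphism $\varphi$ of $[0,\infty)$. Its duality mapping is $J_\varphi v=\varphi(\|v\|)j(v)$. By (2.1) and (2.2),

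$$\langle J_\varphi v-J_\varphi v',v-v'\rangle\ge\big(\varphi(\|v\|)-\varphi(\|v'\|)\big)\big(\|v\|-\|v'\|\big)\ge0,\tag{2.3}$$

and the left side vanishes only if $v=v'$.

Let $C$ be a nonempty closed convex set with distance function $d_C$. It is *proximinal* if every $x\in E$ has a nearest point $P_Cx$ in $C$. This is automatic when $E$ is reflexive. The nearest point is unique, and for $x\notin C$ the functional $\xi=j(x-P_Cx)$ satisfies the standard inequality

$$\langle\xi,z-P_Cx\rangle\le0,\quad\forall z\in C.\tag{2.4}$$

Hence $d_C(y)\ge\langle\xi,y-P_Cx\rangle$ for all $y$, with equality on the ray from $P_Cx$ through $x$. Every point $u$ of this ray therefore satisfies $P_Cu=P_Cx$ and

$$\langle\xi,y-u\rangle\le d_C(y)-d_C(u),\quad\forall y\in E.\tag{2.5}$$

**Definition 2.1** A mapping $U:E\to E$ is of *type $(P_\varphi)$* if

$$\langle J_\varphi(x-Ux)-J_\varphi(y-Uy),Ux-Uy\rangle\ge0,\quad\forall x,y\in E.\tag{2.6}$$

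For a nonempty family $\Phi$ of gauges, $U$ is of *type $(P_\Phi)$* if (2.6) holds for every $\varphi\in\Phi$. We write $(P_p)$ when $\varphi(t)=t^{p-1}$. The *exponent set* of $U$ is

$$\mathcal E(U):=\{p>1:U\text{ is of type }(P_p)\}.$$

**Definition 2.2** A mapping $U:E\to E$ is *straight* if one of the following holds:

1. there is a unit vector $e$ such that $x-Ux$ is a positive multiple of $e$ for every $x$;
2. $F(U)$ is nonempty, convex and proximinal, and $Ux\in[x,P_{F(U)}x]$ for every $x$.

**Definition 2.3** A mapping $U:E\to E$ is *elementary* if it has one of the following forms.

(a) $Ux=x-\psi(\langle j(e),x\rangle)e$, where $\|e\|=1$ and $\psi:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz.

(b) $Ux=x$ on a nonempty proximinal convex set $C$, and
$$Ux=x-\psi(d_C(x))\frac{x-P_Cx}{d_C(x)},\quad x\notin C,$$
where $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing, $1$-Lipschitz and vanishes exactly at $0$.

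A mapping of the form (b) is straight and has $F(U)=C$.

**Definition 2.4** Let $\Phi$ be a nonempty family of gauges and $0<a<b$. A *tagged partition* of $[a,b]$ consists of points $a=t_0<\dots<t_N=b$ and gauges $\varphi_1,\dots,\varphi_N\in\Phi$. Its *sum* is

$$\sum_{i=1}^N\log\frac{\varphi_i(t_i)}{\varphi_i(t_{i-1})}.$$

Let $m_\Phi(a,b)$ and $M_\Phi(a,b)$ be the infimum and the supremum of these sums, and put $m_\Phi(a,a)=M_\Phi(a,a)=0$. We consider the conditions

**(C1)** $m_\Phi(a,b)=0$ whenever $0<a<b$;

**(C2)** $M_\Phi(a,b)=\infty$ whenever $0<a<b$.

Subdividing an interval while keeping its tag does not change the sum. Hence $m_\Phi$ and $M_\Phi$ are additive over adjacent intervals. Also,

$$m_\Phi(a,b)\le\log\frac{\varphi(b)}{\varphi(a)}\le M_\Phi(a,b),\quad\forall\varphi\in\Phi.\tag{2.7}$$

**Example 2.5** Let $\Phi=\{t^{p-1}:p\in S\}$, where $\emptyset\neq S\subset(1,\infty)$. Then

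$$m_\Phi(a,b)=(\inf S-1)\log(b/a),\qquad M_\Phi(a,b)=(\sup S-1)\log(b/a).$$

Thus (C1) means $\inf S=1$, and (C2) means $\sup S=\infty$.

**Example 2.6** A finite family never satisfies (C2), since $M_\Phi(a,b)\le\sum_{\varphi\in\Phi}\log(\varphi(b)/\varphi(a))$.

A pair $\{\varphi_1,\varphi_2\}$ satisfies (C1) if and only if the Stieltjes measures $d\varphi_1$ and $d\varphi_2$ are mutually singular. To see this, note that $\mu_i=d\log\varphi_i$ is nonatomic and equivalent to $d\varphi_i$ on $(0,\infty)$. The sums in Definition 2.4 are the numbers $\mu_1(D)+\mu_2([a,b]\setminus D)$, where $D\subset[a,b]$ is a finite union of intervals. Such sets approximate all Borel subsets of $[a,b]$ in $(\mu_1+\mu_2)$-measure. Hence $m_\Phi(a,b)=(\mu_1\wedge\mu_2)([a,b])$.

For a given mapping $U$ we use the notation

$$r(x):=\|x-Ux\|,\qquad n(x):=j(x-Ux),\qquad e(x):=\frac{x-Ux}{r(x)}\quad\text{if }r(x)>0.$$

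Part (2) of the next lemma is known for power gauges (see [14, Lemma 3.1]).

**Lemma 2.7** *Let $U$ be of type $(P_\varphi)$. Then:*

1. *for all $x,y\in E$,*
$$\langle\varphi(r(x))n(x)-\varphi(r(y))n(y),x-y\rangle\ge\big(\varphi(r(x))-\varphi(r(y))\big)\big(r(x)-r(y)\big)\ge0;$$
2. *$F(U)=\{z:\langle n(x),Ux-z\rangle\ge0\ \forall x\in E\}$, so $F(U)$ is closed and convex;*
3. *$r$ is continuous on every line.*

*Proof* (1) Add (2.6) to (2.3) with $v=x-Ux$ and $v'=y-Uy$.

(2) One inclusion is (2.6) with $y=z$. For the other, take $x=z$ to get $r(z)\le0$.

(3) Let $x_\theta=y+\theta v$ and $\rho(\theta)=r(x_\theta)$. By (1), the real function $\beta(\theta)=\varphi(\rho(\theta))\langle n(x_\theta),v\rangle$ is nondecreasing, hence locally bounded. Again by (1),

$$\big(\varphi(\rho(\theta))-\varphi(\rho(\theta'))\big)\big(\rho(\theta)-\rho(\theta')\big)\le(\beta(\theta)-\beta(\theta'))(\theta-\theta')\to0\quad\text{as }\theta\to\theta'.$$

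Since $\varphi$ is strictly increasing, $\rho(\theta)\to\rho(\theta')$. ∎

## 3 Main Results

We begin with the easy direction of the classification. We extend each gauge to $\mathbb R$ as an odd function.

**Lemma 3.1** *An elementary mapping is of type $(P_\varphi)$ for every gauge $\varphi$.*

*Proof* Put $h=j(e)$ in case (a) and $h=d_C$ in case (b). Let $s=h(x)$ and $s'=h(y)$. In both cases $h(Ux)=s-\psi(s)$ and

$$\langle J_\varphi(x-Ux),Ux-Uy\rangle\ge\varphi(\psi(s))\big(h(Ux)-h(Uy)\big).$$

This is an equality in case (a), and it follows from (2.5) in case (b). Adding the inequality with $x$ and $y$ interchanged shows that the left side of (2.6) is at least

$$\big(\varphi(\psi(s))-\varphi(\psi(s'))\big)\big((s-\psi(s))-(s'-\psi(s'))\big).$$

This is nonnegative, because $\psi(s)$ and $s-\psi(s)$ are both nondecreasing in $s$. ∎

The next two lemmas show that (C1) determines the direction of $x-Ux$.

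**Lemma 3.2** *If $\Phi$ satisfies (C1) and $U$ is of type $(P_\Phi)$, then*

$$\langle n(x)-n(y),x-y\rangle\ge0,\quad\forall x,y\in E.\tag{3.1}$$

*Proof* For $\theta\in[0,1]$ put

$$x_\theta=y+\theta(x-y),\qquad\rho(\theta)=r(x_\theta),\qquad g(\theta)=\langle n(x_\theta),x-y\rangle.$$

We must show that $g(1)\ge g(0)$. This is clear if $g(0)\le0\le g(1)$. Otherwise, after interchanging $x$ and $y$ if necessary, we may assume that $g(0)>0$.

By Lemma 2.7, $\rho$ is continuous and $\varphi(\rho)g$ is nondecreasing for each $\varphi\in\Phi$. Hence $g$ and $\rho$ are positive on $[0,1]$, and $\log g+\log\varphi(\rho)$ is nondecreasing. If $\rho(1)\le\rho(0)$, this already gives $g(1)\ge g(0)$.

If $\rho(1)>\rho(0)$, take any tagged partition of $[\rho(0),\rho(1)]$. By the intermediate value theorem, there are $0=\theta_0<\dots<\theta_N=1$ with $\rho(\theta_i)=t_i$. Then

$$\log g(\theta_i)-\log g(\theta_{i-1})\ge-\log\frac{\varphi_i(t_i)}{\varphi_i(t_{i-1})}.$$

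Summing over $i$ and applying (C1) gives $g(1)\ge g(0)$. ∎

**Lemma 3.3** *If $U$ is of type $(P_\varphi)$ for some gauge and satisfies (3.1), then $U$ is straight.*

*Proof* We may assume $U\ne I$. Let $x$ be any point with $r(x)>0$, and put $e=e(x)$.

*Step 1. If $s>0$, then $e(x+se)=e$ and $r(x+se)\ge r(x)$.*

By (3.1), $\langle n(x+se),e\rangle\ge1$. Thus $x+se\notin F(U)$, and $e(x+se)=e$ by (2.1). Lemma 2.7(1) now gives $\varphi(r(x+se))\ge\varphi(r(x))$.

*Step 2. If $y=x-se$ and $0<s<\min\{r(x),r(y)\}$, then $e(y)=e$.*

Put $e'=e(y)$ and $u=y+se'$, and let $\rho=r(x)$ and $\rho'=r(u)$. Step 1, applied at $y$, gives $e(u)=e'$ and $\rho'\ge r(y)>s$. Hence

$$Ux=y-(\rho-s)e,\qquad Uu=y-(\rho'-s)e'.$$

By (2.6) and (2.2),

$$\begin{aligned}0\ge{}&\langle\varphi(\rho)j(e)-\varphi(\rho')j(e'),(\rho-s)e-(\rho'-s)e'\rangle\\={}&(\varphi(\rho)-\varphi(\rho'))(\rho-\rho')+\varphi(\rho)(\rho'-s)\big(1-\langle j(e),e'\rangle\big)\\&+\varphi(\rho')(\rho-s)\big(1-\langle j(e'),e\rangle\big).\end{aligned}$$

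All three terms are nonnegative, so they vanish. By (2.1), $e'=e$.

*Step 3. Conclusion.*

Let $\tau=\inf\{s>0:r(x-se)=0\}$. By Lemma 2.7(3), $\tau\in(0,\infty]$, and $r(x-se)$ is bounded away from zero for $s$ in any compact subinterval of $[0,\tau)$. Finitely many applications of Step 2 therefore give

$$e(x-se)=e,\quad0\le s<\tau.$$

Suppose that $\tau=\infty$. For every $y\in E$ and $s>0$, (3.1) yields

$$0\le\langle j(e)-n(y),x-se-y\rangle=\langle j(e)-n(y),x-y\rangle-s\big(1-\langle n(y),e\rangle\big).$$

Letting $s\to\infty$ gives $\langle n(y),e\rangle=1$. Thus $r(y)>0$ and $e(y)=e$ for all $y$, which is Definition 2.2(1).

It remains to consider the case where $\tau<\infty$ for every $x\notin F(U)$. Then $z=x-\tau e\in F(U)$ by Lemma 2.7(3). For $z'\in F(U)$ and $0\le s<\tau$, Lemma 2.7(2) gives

$$\langle j(e),x-se-z'\rangle\ge r(x-se).\tag{3.2}$$

Letting $s\to\tau$, we obtain $\|x-z'\|\ge\langle j(e),x-z'\rangle\ge\tau$. Hence $z$ is the nearest point to $x$ in $F(U)$. Taking $s=0$ and $z'=z$ in (3.2) gives $r(x)\le\tau$, so $Ux\in[x,z]$. ∎

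We next show that (C2) determines the length of $x-Ux$.

**Lemma 3.4** *If $\Phi$ satisfies (C2) and $U$ is a straight mapping of type $(P_\Phi)$, then $U$ is elementary.*

*Proof* *Step 1. Collinear displacements.*

Suppose that $x-Ux=\rho(x)e$ for all $x$, with a fixed unit vector $e$ and a real function $\rho$. For any $\varphi\in\Phi$, (2.6) reads

$$\big(\varphi(\rho(x))-\varphi(\rho(y))\big)\big(\langle j(e),x-y\rangle-\rho(x)+\rho(y)\big)\ge0.\tag{3.3}$$

Thus $\rho(x)>\rho(y)$ implies $\langle j(e),x-y\rangle\ge\rho(x)-\rho(y)$. Consequently $\rho$ is a nondecreasing $1$-Lipschitz function of $\langle j(e),\cdot\rangle$, and $U$ has the form (a).

This covers Definition 2.2(1) and the case $U=I$. From now on we assume that $C=F(U)$ is nonempty and different from $E$. For $x\notin C$ and $s>0$, put

$$x^s:=P_Cx+se(x),\qquad\psi_x(s):=r(x^s).$$

Since $U$ is straight, we have $d_C(x^s)=s$, $e(x^s)=e(x)$ and $0<\psi_x(s)\le s$. Inequality (3.3) applies to any two points of this ray, and shows that $\psi_x$ is nondecreasing and $1$-Lipschitz.

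*Step 2. Comparison of two rays.*

Let $[x,y]\cap C=\emptyset$. For $\theta\in[0,1]$ put

$$x_\theta=x+\theta(y-x),\qquad g(\theta)=\langle n(x_\theta),y-x\rangle,\qquad\delta=\min_{\theta}d_C(x_\theta)>0.$$

Let $u=x_\theta$ and $v=x_{\theta'}$ with $\theta<\theta'$. Let $S\ge\delta$ and $0<s,s'\le S$. Then

$$\begin{aligned}\omega:={}&\langle n(u)-n(v),u^s-v^{s'}\rangle\\={}&\langle n(u)-n(v),P_Cu-P_Cv\rangle+s\big(1-\langle n(v),e(u)\rangle\big)+s'\big(1-\langle n(u),e(v)\rangle\big).\end{aligned}$$

The three terms are nonnegative, the first by (2.4). If $s$ and $s'$ are replaced by $d_C(u)\ge\delta$ and $d_C(v)\ge\delta$, their sum becomes $(g(\theta')-g(\theta))(\theta'-\theta)$. Hence $g$ is nondecreasing and

$$\omega\le\frac S\delta\,(g(\theta')-g(\theta))(\theta'-\theta).$$

Put $\rho=\psi_u(s)$ and $\rho'=\psi_v(s')$. For $\varphi\in\Phi$, Lemma 2.7(1) at the points $u^s$ and $v^{s'}$ gives

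$$0\le\varphi(\rho)\,\omega+(\varphi(\rho)-\varphi(\rho'))\langle n(v),u^s-v^{s'}\rangle.$$

By (2.5), the last pairing is at most $s-s'$. Therefore, if $\rho>\rho'$,

$$\Big(1-\frac{\varphi(\rho')}{\varphi(\rho)}\Big)(s'-s)\le\frac S\delta\,(g(\theta')-g(\theta))(\theta'-\theta).\tag{3.4}$$

*Step 3. If $[x,y]\cap C=\emptyset$, then $\psi_x=\psi_y$.*

Fix $s>0$, $\varepsilon>0$ and $0<a<b:=\psi_x(s)$. Put $S=\max\{s+\varepsilon,\delta\}$. Take a tagged partition of $[a,b]$, listed in decreasing order as $b=t_0>\dots>t_N=a$, and set

$$\kappa_i=1-\frac{\varphi_i(t_i)}{\varphi_i(t_{i-1})}>0,\qquad K=\sum_{i=1}^N\kappa_i.$$

After subdivision, each $\log(\varphi_i(t_{i-1})/\varphi_i(t_i))$ is at most $1$, and is then at most $2\kappa_i$. By (C2), we may therefore choose the partition so that $K\ge4S\|x-y\|/(\delta\varepsilon)$.

Define $\theta_0=0$, $s_0=s$ and

$$\theta_i=\theta_{i-1}+\frac{\kappa_i}K,\qquad s_i=s_{i-1}+\frac S{\delta K}\big(g(\theta_i)-g(\theta_{i-1})\big)+\frac\varepsilon{2N}.$$

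Then $\theta_N=1$. Since $g(1)-g(0)\le2\|x-y\|$, we also have $s_N\le s+\varepsilon\le S$.

We claim that $\psi_{x_{\theta_i}}(s_i)\ge t_i$ for every $i$. This holds for $i=0$. If it held for $i-1$ and failed for $i$, then (3.4) with $\varphi=\varphi_i$ would give

$$\kappa_i(s_i-s_{i-1})\le\frac S\delta\big(g(\theta_i)-g(\theta_{i-1})\big)\frac{\kappa_i}K,$$

contrary to the definition of $s_i$. This proves the claim.

In particular, $\psi_y(s+\varepsilon)\ge a$. Letting $a\to b$ and $\varepsilon\to0$ gives $\psi_y(s)\ge\psi_x(s)$. The reverse inequality follows by symmetry.

*Step 4. Conclusion.*

By Step 3, the map $x\mapsto\psi_x$ is locally constant on the open set $E\setminus C$. If this set is connected, then $U$ has the form (b).

Otherwise, let $x$ and $y$ lie in different components. By (2.4), the open half-space $H_x=\{u:\langle n(x),u-P_Cx\rangle>0\}$ contains $x$ and misses $C$. The same holds for $H_y$ and $y$. Hence $H_x\cap H_y=\emptyset$. This forces $n(y)=-n(x)$, and so $e(y)=-e(x)$.

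Every $u\notin C$ lies in a component different from that of $x$ or from that of $y$. The same argument gives $e(u)=\pm e(x)$, and Step 1 applies. ∎

Lemmas 3.2–3.4 together prove the rigidity theorem.

**Theorem 3.5** *Let $E$ be a smooth and strictly convex Banach space, and let $U:E\to E$ be of type $(P_\Phi)$.*

1. *If $\Phi$ satisfies (C1), then $U$ is straight.*
2. *If $\Phi$ satisfies (C1) and (C2), then $U$ is elementary.*

Combining this with Example 2.5 and Lemma 3.1, we obtain the classification announced in the introduction.

**Corollary 3.6** *Let $E$ be smooth and strictly convex. For $U:E\to E$, the following are equivalent:*

1. *$U$ is of type $(P_p)$ for every $p>1$;*
2. *$U$ is of type $(P_\varphi)$ for every gauge $\varphi$;*
3. *$U$ is elementary.*

*Moreover, $U$ is straight whenever $\inf\mathcal E(U)=1$.*

We now turn to sharpness. All our counterexamples come from a single construction.

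**Construction 3.7** Assume in addition that $E$ is reflexive and $\dim E\ge2$. Fix a two-dimensional subspace $Y\subset E^*$, and let $\Sigma$ be its unit sphere. Let $\pi:E\to Y^*$ be the restriction map, which is onto.

For $\xi\in\Sigma$, let $k(\xi)$ be the unique unit vector with $j(k(\xi))=\xi$. The norm of $E^*$ is Gâteaux differentiable away from zero, so its restriction to $Y$ is continuously differentiable there. Its gradient at $\xi$ is $\pi k(\xi)$. Hence $\pi k$ is continuous.

Choose an inner product $(\cdot,\cdot)$ on $Y$ with norm $|\cdot|$, and a linear map $L:Y\to E$ with $\langle\eta,L\xi\rangle=(\eta,\xi)$ for $\xi,\eta\in Y$. Put

$$\nu(\xi)=\frac{L\xi}{|\xi|},\qquad Z=\{z\in E:\langle\xi,z\rangle\le|\xi|\ \ \forall\xi\in Y\}.$$

By the Cauchy–Schwarz inequality, $\nu(\xi)\in Z$. The maximum of $\xi\in\Sigma$ over $Z$ is $|\xi|$, and it is attained exactly at the points $z$ with $\pi z=\pi\nu(\xi)$.

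Radial projection from the Euclidean unit circle onto $\Sigma$ is Lipschitz. Hence there is $c>0$ such that

$$\langle\xi,\nu(\xi)-\nu(\eta)\rangle=\frac{|\xi|}2\left|\frac\xi{|\xi|}-\frac\eta{|\eta|}\right|^2\ge c\|\xi-\eta\|^2,\quad\forall\xi,\eta\in\Sigma.\tag{3.5}$$

By rescaling the inner product, we can make $c$ as large as we wish.

Fix a unit vector $w\in E$ with $\pi w\ne0$, and let $\chi(s)=\max\{0,\min\{s,1-s\}\}$. For switches $\epsilon_1,\epsilon_2\in\{0,1\}$, $s\in[0,2]$ and $\xi\in\Sigma$, define

$$\Theta(s,\xi)=\nu(\xi)+sk(\xi)+\frac{\epsilon_1}2\chi(s)\,w+\frac{\epsilon_2}2\chi(s-1)\langle\xi,w\rangle k(\xi).$$

Finally, take $0<a_0<a_1<a_2$ and a continuous nondecreasing function $\gamma:[0,\infty)\to[0,2]$ with $\gamma(a_i)=i$ for $i=0,1,2$. Put

$$\Gamma(\rho,\xi)=\Theta(\gamma(\rho),\xi).$$

We call a gauge $\varphi$ *admissible* if

$$\langle\varphi(\rho)\xi-\varphi(\rho')\eta,\Gamma(\rho,\xi)-\Gamma(\rho',\eta)\rangle\ge0,\quad\forall\xi,\eta\in\Sigma,\tag{3.6}$$

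whenever $\rho,\rho'$ both lie in $[a_0,a_1]$ or both lie in $[a_1,a_2]$.

For $s\ge s'$ and $\lambda\ge0$, write

$$\sigma=s-s',\qquad\Delta=\Theta(s,\xi)-\Theta(s',\eta),\qquad W=\lambda\langle\xi,\Delta\rangle+\langle\xi-\eta,\Delta\rangle.$$

For $\rho\ge\rho'>0$, inequality (3.6) says that $W\ge0$ when $s=\gamma(\rho)$, $s'=\gamma(\rho')$ and $1+\lambda=\varphi(\rho)/\varphi(\rho')$.

**Lemma 3.8** *With the above notation, the following hold.*

1. *If $\Theta(s,\cdot)=\nu+sk$ and $\Theta(s',\cdot)=\nu+s'k$, then $W\ge0$ for every $\lambda\ge0$.*
2. *If $s,s'\in[0,1]$, then $\langle\xi,\Delta\rangle\ge0$, and $W\ge0$ whenever $\sigma\le16c\lambda$.*
3. *If $s,s'\in[1,2]$, then $\langle\xi-\eta,\Delta\rangle\ge0$, and $W\ge0$ whenever $\lambda\le16c\sigma$.*

*Proof* For $\alpha,\alpha'\ge0$ we have

$$\langle\xi,\alpha k(\xi)-\alpha'k(\eta)\rangle\ge\alpha-\alpha',\qquad\langle\xi-\eta,\alpha k(\xi)-\alpha'k(\eta)\rangle\ge0.\tag{3.7}$$

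Together with (3.5), this proves (1). Put $\delta=\|\xi-\eta\|$, and note that $\chi$ is $1$-Lipschitz.

In case (2), (3.5) and (3.7) give $\langle\xi,\Delta\rangle\ge\sigma/2$ and $\langle\xi-\eta,\Delta\rangle\ge2c\delta^2-\sigma\delta/2$. Thus

$$W\ge\frac{\lambda\sigma}2-\frac{\sigma\delta}2+2c\delta^2\ge\frac{\lambda\sigma}2-\frac{\sigma^2}{32c}.$$

In case (3), apply (3.7) with

$$\alpha=s+\frac{\epsilon_2}2\chi(s-1)\langle\xi,w\rangle,\qquad\alpha'=s'+\frac{\epsilon_2}2\chi(s'-1)\langle\eta,w\rangle.$$

These numbers are positive, and $\alpha-\alpha'\ge(\sigma-\delta)/2$. Hence $\langle\xi,\Delta\rangle\ge(\sigma-\delta)/2$ and $\langle\xi-\eta,\Delta\rangle\ge2c\delta^2$. Thus

$$W\ge\frac{\lambda\sigma}2-\frac{\lambda\delta}2+2c\delta^2\ge\frac{\lambda\sigma}2-\frac{\lambda^2}{32c}.\qquad∎$$

**Lemma 3.9** *Suppose that some gauge is admissible. Then there is a mapping $U:E\to E$ which is of type $(P_\varphi)$ exactly for the admissible gauges $\varphi$. If $\epsilon_1=1$, then $U$ is neither straight nor elementary. If $\epsilon_2=1$, then $U$ is not elementary.*

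*Proof* *Step 1. An admissible gauge satisfies (3.6) for all $\rho,\rho'>0$.*

Consider the continuous map $G:Y\setminus\{0\}\to Y^*$ given by $G(\varphi(\rho)\xi)=\pi\Gamma(\rho,\xi)$. It is monotone on each of the four annuli corresponding to

$$\rho\in(0,a_0],\qquad\rho\in[a_0,a_1],\qquad\rho\in[a_1,a_2],\qquad\rho\in[a_2,\infty).$$

For the middle two this is admissibility, and for the others it is Lemma 3.8(1).

Since the norm is convex, a segment $[\zeta_0,\zeta_1]$ in $Y\setminus\{0\}$ splits into finitely many subsegments, each contained in one annulus. Adding the corresponding inequalities gives $\langle\zeta_1-\zeta_0,G(\zeta_1)-G(\zeta_0)\rangle\ge0$. Segments through the origin are handled by continuity.

In particular, taking $\eta=\xi$ and $\rho'$ small in (3.6), we get

$$\langle\xi,\Gamma(\rho,\xi)\rangle\ge|\xi|.\tag{3.8}$$

*Step 2. Definition of $U$.*

Put $X(\rho,\xi)=\Gamma(\rho,\xi)+\rho k(\xi)$. By (3.8), $X(\rho,\xi)\notin Z$ for $\rho>0$. We show that for each $x\notin Z$ there is exactly one pair $(\rho,\xi)\in(0,\infty)\times\Sigma$ with $\pi X(\rho,\xi)=\pi x$.

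For $\rho=0$, the closed curve $\xi\mapsto\pi X(\rho,\xi)$ lies in the convex set $\pi Z$, which does not contain $\pi x$. Its winding number about $\pi x$ is therefore zero.

For large $\rho$, we have $\langle\xi,X(\rho,\xi)-x\rangle>0$ on $\Sigma$. The linear homotopy to $\xi\mapsto\pi x+\pi L\xi$ then avoids $\pi x$, so the winding number is $\pm1$. Hence one of the intermediate curves passes through $\pi x$.

If $(\rho,\xi)$ and $(\rho',\eta)$ are two solutions and $\varphi$ is admissible, then (3.6) gives

$$\langle\varphi(\rho)\xi-\varphi(\rho')\eta,\rho k(\xi)-\rho'k(\eta)\rangle\le0.$$

The strict monotonicity of $J_\varphi$ shows that the two solutions coincide.

Define $Ux=x-\rho k(\xi)$ for $x\notin Z$, and $Ux=x$ for $x\in Z$. Then $F(U)=Z$. For $x\notin Z$ and any gauge $\varphi$,

$$J_\varphi(x-Ux)=\varphi(\rho)\xi,\qquad\pi Ux=\pi\Gamma(\rho,\xi).$$

Thus (2.6) is exactly (3.6) when $x,y\notin Z$, and every pair $(\rho,\xi)$ occurs. When exactly one of the points lies in $Z$, (2.6) follows from (3.8). When both do, it is trivial. This proves the first assertion.

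*Step 3. Failure of rigidity.*

The displacements of $U$ are not collinear, so $U$ does not have the form (a).

Let $\epsilon_1=1$. Choose $\rho$ with $\gamma(\rho)=\frac12$ and $\xi\in\Sigma$ with $\langle\xi,w\rangle=0$. Put $x=X(\rho,\xi)$, and suppose that $U$ is straight. Then $x-P_Zx$ is a multiple of $k(\xi)$ with positive coefficient. By (2.4), $\pi P_Zx=\pi\nu(\xi)$. Since

$$x=\nu(\xi)+\big(\tfrac12+\rho\big)k(\xi)+\tfrac14w,$$

it follows that $\pi w$ is a multiple of $\pi k(\xi)$. Evaluating at $\xi$ gives $\pi w=0$, a contradiction. So $U$ is not straight, and in particular it does not have the form (b).

Let $\epsilon_2=1$. We have $d_Z(\nu(\xi)+tk(\xi))=t$ for $t\ge0$. Hence, when $\gamma(\rho)\in[1,2]$,

$$d_Z(X(\rho,\xi))=\rho+\gamma(\rho)+\tfrac12\chi(\gamma(\rho)-1)\langle\xi,w\rangle,\qquad r(X(\rho,\xi))=\rho.$$

Choose $\rho'$ with $\gamma(\rho')=\frac32$, and $\xi,\eta\in\Sigma$ with $\langle\xi,w\rangle<\langle\eta,w\rangle$. For $\rho$ slightly larger than $\rho'$, the points $x=X(\rho,\xi)$ and $y=X(\rho',\eta)$ satisfy $r(x)>r(y)$ and $d_Z(x)<d_Z(y)$. This excludes the form (b). ∎

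**Theorem 3.10** *Let $E$ be smooth, strictly convex and reflexive, with $\dim E\ge2$. Let $\Phi$ be a nonempty family of gauges.*

1. *Every mapping $U:E\to E$ of type $(P_\Phi)$ is straight if and only if (C1) holds.*
2. *Every such mapping is elementary if and only if (C1) and (C2) hold.*

*Proof* Sufficiency is Theorem 3.5.

Suppose that (C1) fails, so that $\mu:=m_\Phi(a,b)>0$ for some $0<a<b$. In Construction 3.7 take

$$(\epsilon_1,\epsilon_2)=(1,0),\qquad(a_0,a_1,a_2)=(a,b,2b),\qquad16c\mu\ge1.$$

Let $\gamma(\rho)=m_\Phi(a,\rho)/\mu$ on $[a,b]$, and let $\gamma$ be affine on $[b,2b]$. This function is continuous by additivity and (2.7). For $\varphi\in\Phi$ and $a\le\rho'\le\rho\le b$, we have

$$\lambda\ge\log(1+\lambda)\ge m_\Phi(\rho',\rho)=\mu\sigma.$$

By Lemma 3.8(1) and (2), every $\varphi\in\Phi$ is admissible. Lemma 3.9 gives a mapping of type $(P_\Phi)$ which is neither straight nor elementary.

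Suppose next that (C2) fails, so that $\mu:=M_\Phi(a,b)\in(0,\infty)$ for some $0<a<b$. We first check that $M_\Phi(a,\cdot)$ is continuous on $[a,b]$. Given $\varepsilon>0$, take a tagged partition with sum greater than $\mu-\varepsilon$. Let $f(\rho)$ be the sum of its restriction to $[a,\rho]$. Then $f$ is continuous, and

$$f(\rho)\le M_\Phi(a,\rho)=\mu-M_\Phi(\rho,b)\le\mu-(f(b)-f(\rho))<f(\rho)+\varepsilon.$$

So $M_\Phi(a,\cdot)$ is a uniform limit of continuous functions.

Now take

$$(\epsilon_1,\epsilon_2)=(0,1),\qquad(a_0,a_1,a_2)=(a/2,a,b),\qquad16c\ge\exp(\mu)-1.$$

Let $\gamma$ be affine on $[a/2,a]$, and let $\gamma(\rho)=1+M_\Phi(a,\rho)/\mu$ on $[a,b]$. For $\varphi\in\Phi$ and $a\le\rho'\le\rho\le b$, (2.7) and $\sigma\le1$ give

$$\lambda\le\exp(\mu\sigma)-1\le(\exp(\mu)-1)\sigma.$$

By Lemma 3.8(1) and (3), every $\varphi\in\Phi$ is admissible. Lemma 3.9 gives a mapping of type $(P_\Phi)$ which is not elementary. ∎

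**Theorem 3.11** *Let $E$ be smooth, strictly convex and reflexive, with $\dim E\ge2$. A subset of $(1,\infty)$ is the exponent set of some mapping $U:E\to E$ if and only if it is a relatively closed interval. Single points and the empty set are included.*

*Proof* Fix $x,y\in E$. If $r(x)r(y)=0$, then (1.2) for this pair does not depend on $p$. Otherwise it reads

$$\big(r(x)/r(y)\big)^{p-1}\langle n(x),Ux-Uy\rangle\ge\langle n(y),Ux-Uy\rangle.$$

The left side is continuous and monotone in $p$. Hence $\mathcal E(U)$ is an intersection of relatively closed intervals.

For the converse, note that $\mathcal E(-I)=\emptyset$ and $\mathcal E(I)=(1,\infty)$. For the remaining intervals, fix the inner product in Construction 3.7. For $i=1,2$, let $T_i$ be the set of all $t>0$ with the following property: when $\epsilon_i=1$ and $1+\lambda=\exp(t\sigma)$, we have $W\ge0$ for all $\xi,\eta\in\Sigma$ and all $s\ge s'$ in $[i-1,i]$. This set does not depend on the other switch, and it is closed in $(0,\infty)$.

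By Lemma 3.8(2), $T_1$ contains every $t\ge1/(16c)$, and it contains every number larger than one of its elements. By Lemma 3.8(3), $T_2$ contains all sufficiently small $t>0$, and it contains every positive number smaller than one of its elements.

Given $\alpha_1,\alpha_2>0$, put $a_0=1$ and $a_i=a_{i-1}\exp(1/\alpha_i)$, and let

$$\gamma(\rho)=i-1+\alpha_i\log(\rho/a_{i-1})\quad\text{on }[a_{i-1},a_i].$$

The gauge $\rho^{p-1}$ is then admissible if and only if

$$(p-1)/\alpha_i\in T_i\quad\text{for each }i\text{ with }\epsilon_i=1.\tag{3.9}$$

Neither $T_i$ is all of $(0,\infty)$. Otherwise, switching on only $\epsilon_i$ would give, by Lemma 3.9, a non-elementary mapping of type $(P_p)$ for every $p>1$. This contradicts Corollary 3.6. Therefore

$$T_1=[t_1,\infty),\qquad T_2=(0,t_2]\qquad\text{for some }t_1,t_2\in(0,\infty).$$

Given $1<p_1\le p_2<\infty$, choose $\alpha_i=(p_i-1)/t_i$. By (3.9) and Lemma 3.9, the switches $(1,1)$, $(1,0)$ and $(0,1)$ produce the exponent sets $[p_1,p_2]$, $[p_1,\infty)$ and $(1,p_2]$, respectively. ∎

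Theorem 3.10 and Example 2.6 have the following consequence.

**Corollary 3.12** *Let $E$ be as in Theorem 3.10. Two gauges force all mappings $U:E\to E$ of both types to be straight if and only if their Stieltjes measures are mutually singular. No finite family of gauges forces all mappings of its type to be elementary.*

**Remark 3.13** By Theorem 3.11, the classes $(P_p)$ are pairwise incomparable. In particular, for $p\ne2$ neither of (1.1) and (1.2) implies the other.

The mapping constructed above with exponent set $[2,\infty)$ is not straight. Hence the range $p\ge2$ used in [14] does not suffice for rigidity.

## 4 Application

### 4.1 Picard Iteration and the SCFPP

The iterates of a firmly nonexpansive mapping with a fixed point need not converge strongly, even for a proximal mapping in a Hilbert space [10]. Under (C1) they do, and no uniform convexity is needed.

**Theorem 4.1** *Let $E$ be smooth and strictly convex, and let $\Phi$ satisfy (C1). If $U:E\to E$ is of type $(P_\Phi)$ and $F(U)\ne\emptyset$, then $U^ix\to P_{F(U)}x$ strongly as $i\to\infty$, for every $x\in E$.*

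*Proof* By Theorem 3.5, $U$ is straight. The metric projection is constant on $[x,P_{F(U)}x]$, so the iterates move monotonically along this segment. They converge to a point $z$ of the segment, and $r(U^ix)\to0$. By Lemma 2.7(3), $r(z)=0$. The only fixed point on the segment is $P_{F(U)}x$. ∎

**Remark 4.2** In [14, Algorithm 3.2], the mapping $U$ enters only through the vector $\mu_nA^*J_p(I-U)Aw_n$. When $Aw_n\notin F(U)$, the step size is required to satisfy

$$0<\mu_n^{q-1}<\frac{q\|(I-U)Aw_n\|^p}{C_q\|A^*J_p(I-U)Aw_n\|^q},\tag{4.1}$$

where $1/p+1/q=1$ and $C_q$ is a smoothness constant.

Suppose that $U$ is straight and $Q=F(U)\neq\emptyset$. Then $(I-U)Aw_n=\beta_n(I-P_Q)Aw_n$ for some $\beta_n\in(0,1]$. Since $(p-1)q=p$, the upper bound in (4.1) is the same for $U$ and for $P_Q$. Every run of the algorithm for $U$ is therefore a run for $P_Q$ with the step sizes $\beta_n^{p-1}\mu_n$, which again satisfy (4.1).

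Thus, for straight mappings, the algorithm reduces to its split feasibility case. This applies to all the numerical examples in [14].

### 4.2 Maximal Monotone Operators

For $B:E\to2^{E^*}$ and $p>1$, put $B_pu:=\{\|\xi\|^{p-2}\xi:\xi\in Bu\}$, where the expression is $0$ for $\xi=0$. The next result shows that monotonicity of these rescalings, a condition on pairs of points, forces cyclic monotonicity.

**Theorem 4.3** *Let $E$ be smooth, strictly convex and reflexive, and let $B$ be maximal monotone. If $B_p$ is monotone for every $p>1$, then $B=\partial(f\circ h)$, where $f$ is a proper, convex and lower semicontinuous function on $\mathbb R$, and either*

1. *$h$ is a linear functional of norm one, or*
2. *$h=d_C$ for a nonempty closed convex set $C$, and $f$ is nondecreasing.*

*Proof* By the Browder–Rockafellar surjectivity theorem [13], for each $x\in E$ there is a unique point $Ux$ with $J(x-Ux)\in B(Ux)$. The graph of $B$ consists exactly of the pairs $(Ux,J(x-Ux))$. Since $B_p$ is monotone, $U$ is of type $(P_p)$. By Corollary 3.6, $U$ is elementary.

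Take $h$ and $\psi$ as in the proof of Lemma 3.1. In case (b), extend $\psi$ by zero to $(-\infty,0)$. The set $\{(s-\psi(s),\psi(s)):s\in\mathbb R\}$ is monotone in $\mathbb R^2$. It therefore lies in the graph of $\partial f$ for a proper, convex and lower semicontinuous function $f$ [12, Sect. 24]. In case (b), $0\in\partial f(s)$ for all $s\le0$, so $f$ is nondecreasing. In both cases $f\circ h$ is convex.

For $x,y\in E$ and $s=h(x)$, we have $h(Ux)=s-\psi(s)$. Using (2.5) in case (b), we obtain

$$f(h(y))-f(h(Ux))\ge\psi(s)\big(h(y)-h(Ux)\big)\ge\langle J(x-Ux),y-Ux\rangle.$$

Hence $B\subset\partial(f\circ h)$, and equality follows from maximality. ∎

## 5 Examples

We close with three concrete illustrations.

**Example 5.1** Let $E=\mathbb R^N$ be Euclidean with $N\ge2$. Let $B$ be an invertible monotone matrix and $U=(I+B)^{-1}$. Then $p\in\mathcal E(U)$ if and only if $u\mapsto\|Bu\|^{p-2}Bu$ is monotone. Differentiating away from the origin, we find that this is equivalent to

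$$\langle Bv,v\rangle+(p-2)\langle\xi,Bv\rangle\langle\xi,v\rangle\ge0\quad\text{for all }v\text{ and all unit vectors }\xi.$$

As $\xi$ varies, the extreme values of $\langle\xi,Bv\rangle\langle\xi,v\rangle$ are $\frac12(\langle Bv,v\rangle\pm\|Bv\|\|v\|)$. Therefore

$$\mathcal E(U)=\Big\{p>1:\Big|1-\frac2p\Big|\le\min_{v\ne0}\frac{\langle Bv,v\rangle}{\|Bv\|\|v\|}\Big\}.$$

Angle conditions of this form are familiar from the theory of $L^p$-dissipativity [9].

If $B$ is a rotation of the plane by $\pi/2$, then $\mathcal E(U)=\{2\}$. If $B=\operatorname{diag}(1,9)$, the minimum is $3/5$. So $U=\operatorname{diag}(\frac12,\frac1{10})$, the proximal mapping of a convex quadratic, has $\mathcal E(U)=[\frac54,5]$.

**Example 5.2** Let $\varphi$ be Minkowski's question mark function, extended by $\varphi(t+1)=\varphi(t)+1$. This is a gauge whose Stieltjes measure is singular with respect to Lebesgue measure. By Example 2.6, the pair $\{t,\varphi(t)\}$ satisfies (C1).

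Let $U$ be a firmly nonexpansive mapping on a Hilbert space with $F(U)\neq\emptyset$. If $U$ also satisfies (2.6) for this one gauge, then it is straight. By Theorem 4.1, its iterates converge strongly to the nearest fixed point.

**Example 5.3** The form (a) cannot be omitted even when fixed points exist. In the Euclidean plane, let $U(x_1,x_2)=(\frac12\min\{x_1,0\},x_2)$. This mapping has the form (a), and $F(U)$ is the vertical axis. The points $(1,0)$ and $(-1,0)$ are equally far from $F(U)$, but they are displaced by $1$ and $\frac12$, respectively. Hence $U$ does not have the form (b).

## 6 Conclusion

We have classified the everywhere defined mappings of a smooth and strictly convex Banach space that are of type (P) for every exponent. Exponents near one determine the direction of the displacement. Large exponents then make its length a function of one real variable. In reflexive spaces of dimension at least two, we have identified exactly which families of gauges produce these conclusions, and exactly which exponent sets occur. The proofs use that the mapping is defined on the whole space, and we have not classified mappings defined on proper convex subsets.
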